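# On amplification of disturbances in multi-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In two-stage stochastic programming, a chance constraint with a very small tolerance can be certified by a small sample of amplified disturbances. We ask whether this remains possible when decisions are made sequentially, and show that it does if the constraints are jointly convex in the disturbances and the recourse decisions. Suppose that a policy is feasible with probability $\Phi(a)>1/2$ when standard normal disturbances are multiplied by $\Omega>1$. Then an average of two suitably driven copies of this policy is feasible, under the true disturbances, with probability arbitrarily close to $\Phi(\Omega a)$. This bound is sharp and does not depend on the number of stages. It is nearly attained by a Monte Carlo procedure which makes polynomially many black box simulations of the policy. A version with four copies turns a policy tested on amplified uniform disturbances into one that is reliable for all martingale difference disturbances in a box.

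**Key words:** multi-stage stochastic programming, chance constraints, scenario approximation, nonanticipativity, Monte Carlo sampling, Ehrhard–Borell inequality.

## 1 Introduction

Decisions under uncertainty are often made in stages, under constraints whose violation has to be extremely rare. Let $\xi=(\xi_1,\dots,\xi_d)$ be a vector of random disturbances, and write $\xi_{[i]}:=(\xi_1,\dots,\xi_i)$. After a first-stage decision $x$, one makes recourse decisions $y_1,\dots,y_T$. The vector $y_t$ may depend only on $\xi_{[d_t]}$, where $d_1\le\dots\le d_T\le d$ are given. A Borel mapping $Y(\xi)=(y_1,\dots,y_T)$ with this property is called a *policy*. Consider the problem

$$\operatorname*{Min}_{x,\,Y(\cdot)}\ c(x)\quad\text{s.t.}\quad \mathrm{Prob}\{(\xi,Y(\xi))\notin K_x\}\le\varepsilon. \tag{1.1}$$

We call the probability in (1.1) the *risk* of $Y$ under $\xi$, and assume throughout that every set $K_x$ is closed and convex. The main example is a linear program with fixed recourse, $A_0(\xi)x+\sum_tA_ty_t\ge b(\xi)$, where $A_0(\cdot)$ and $b(\cdot)$ are affine.

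For $\varepsilon$ like $10^{-12}$ the risk cannot be checked by direct simulation. Shapiro and Nemirovski [13, section 4.1] proposed a remedy for two-stage problems, developed in [11]. In that case the disturbances which admit a feasible recourse form a convex set $Q$. Normal distributions, and the uniform distribution on a box, have the *concentration property*: if a convex set contains the amplified vector $\Omega\xi$ with probability above a certain constant, then it misses $\xi$ with probability exponentially small in $\Omega^2$. Thus a small sample of amplified scenarios certifies a very small risk. For normal $\xi$, the sharp form of this property is due to Landau and Shepp [10]:

$$\mathrm{Prob}\{\Omega\xi\in Q\}\ge\Phi(a),\ \ a>0,\ \ \Omega\ge1\quad\Longrightarrow\quad\mathrm{Prob}\{\xi\in Q\}\ge\Phi(\Omega a). \tag{1.2}$$

Here $\Phi$ is the standard normal distribution function. We denote its density by $\phi$ and put $\bar\Phi:=1-\Phi$.

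Multi-stage problems are treated in [13] by a different tool, linear decision rules. For general policies the above reasoning breaks down, since the set on which a policy succeeds need not be convex. For instance, a policy may fail exactly on the ball $\|\xi\|_2\le2\sqrt d$. For standard normal $\xi$ and large $d$, it then almost always succeeds under $3\xi$ and almost always fails under $\xi$. This raises the following questions.

(i) If some policy has a moderate risk under $\Omega\xi$, is there *another* policy, with the same first-stage decision, which has a very small risk under $\xi$? What is lost as $T$ grows?

(ii) Can the second policy be computed from the first, without a scenario tree and without simulating rare events?

(iii) Is it necessary to know the distribution of $\xi$?

(iv) What happens to the expected cost?

In section 2 we show that for normal disturbances (1.2) extends to any number of stages with no loss. Our main results, in section 3, concern (ii) and (iii). We measure effort in *calls*, where a call runs the given policy on one scenario and checks the constraints.[^1]

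Let $\xi$ be standard normal, and let the given policy have risk at most $\delta=\bar\Phi(a)<1/2$ under $\Omega\xi$. For any $\eta\in(0,1)$ with $(1-\eta)\Omega\ge1$, we construct a randomized policy with risk at most $3\bar\Phi((1-\eta)\Omega a)$ under $\xi$. It makes a number of calls polynomial in $d,\Omega,1/\delta,1/\eta$. For fixed $\delta$ and $\eta$, risk $\varepsilon$ therefore costs a polynomial in $d$ and $\log(1/\varepsilon)$.

Next let the given policy have risk at most $0.01$ under the uniform distribution on $[-\Omega,\Omega]^d$, with $\Omega\ge4$. Then one randomized policy, again of polynomial complexity, has risk at most $e^{-\Omega^2/20}$ under every martingale difference sequence with values in $[-1,1]$. Question (iv) is answered in section 4 for normal disturbances and bounded convex costs.

To the best of our knowledge these questions have not been considered before. Recent work on scaling for rare chance constraints (see Choi et al. [7] and references therein) deals with a single decision vector. Boosting of controllers by convex combinations was studied by Agarwal et al. [1], with the aim of reducing cost rather than the probability of infeasibility.

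Our main tool is an inequality of Borell [6], and the argument of section 2 is a short induction based on it (cf. also van Handel [9], where such inequalities are derived from a stochastic game). The idea of steering a random vector into a large set, one coordinate at a time and by sampled conditional probabilities, comes from computational concentration of measure (Etesami et al. [8], Beigi et al. [3]). Those algorithms find a point of the set *near* the observed vector, which does not give feasibility. We need to represent the observed vector exactly, with effort polylogarithmic in the reciprocal of the failure probability.

[^1]: We assume exact real arithmetic, including evaluation of $\Phi^{-1}$ and sampling from uniform and normal distributions. Correlated normal disturbances reduce to standard ones by a triangular change of variables.

## 2 Amplification in the multi-stage case

Fix $x$, write $K:=K_x$, and let $Y$ be a policy. Let $\zeta$ be a *test vector* with independent components; it is standard normal everywhere except in section 3.3. Consider the Borel set

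$$A:=\{u\in\mathbb R^d:(\Omega u,Y(\Omega u))\in K\}.$$

The risk of $Y$ under $\Omega\zeta$ equals $\mathrm{Prob}\{\zeta\notin A\}$. By an *online splitting* of $\xi$ we mean vectors $u^1,\dots,u^m$, called *copies*, such that

$$\xi=\frac\Omega m\sum_{j=1}^mu^j \tag{2.1}$$

and the entries $u^j_i$ are chosen, possibly at random, knowing only $\xi_{[i]}$. Given such a splitting, the *averaged policy*

$$y:=\frac1m\sum_{j=1}^mY(\Omega u^j) \tag{2.2}$$

is nonanticipative. Since $K$ is convex, $(\xi,y)\in K$ *whenever all copies belong to* $A$. It remains to steer the copies into $A$, and for this we use nothing about $A$ except its probability.

Define the Borel functions

$$p_i(u_{[i]}):=\mathrm{Prob}\{(u_{[i]},\zeta_{i+1},\dots,\zeta_d)\in A\},\qquad i=0,\dots,d.$$

Then $p_0=\mathrm{Prob}\{\zeta\in A\}$, the function $p_d$ is the indicator of $A$, and for every history

$$p_{i-1}(u_{[i-1]})=\mathbb E\,p_i(u_{[i-1]},\zeta_i). \tag{2.3}$$

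In the sequel $G$ is a scalar standard normal variable. For a random variable $X$ with values in $[-\infty,\infty]$, put

$$\mathcal M[X]:=\Phi^{-1}\big(\mathbb E\,\Phi(X)\big).$$

We use the following case of Borell's inequality [6], with the convention $\infty-\infty=-\infty$ (see [2, Theorem 1]).

> **(B)** *Let $\alpha\ge1/2$, and let Borel functions $f,g,h:\mathbb R\to[-\infty,\infty]$ satisfy $h(\alpha v+\alpha v')\ge\alpha f(v)+\alpha g(v')$ for all $v,v'$. Then $\mathcal M[h(G)]\ge\alpha\mathcal M[f(G)]+\alpha\mathcal M[g(G)]$.*

Let $\xi$ be standard normal, $\Omega\ge1$ and $m=2$. At an arbitrarily small loss in $p_0$, replace $A$ by a compact subset, contained in $[-r,r]^d$ say. The functions $p_i$ are then upper semicontinuous by Fatou's lemma, and $p_i<1$ for $i<d$. At step $i$ set $u_i^1=\xi_i/\Omega+z$ and $u^2_i=\xi_i/\Omega-z$, where $z\in[-r,r]$ maximizes

$$S_i:=\tfrac12\left[\Phi^{-1}\big(p_i(u^1_{[i]})\big)+\Phi^{-1}\big(p_i(u^2_{[i]})\big)\right].$$

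This expression is upper semicontinuous in all its arguments, so a Borel maximizer exists [4, Proposition 7.33]. For $|z|>r$ the expression equals $-\infty$, so the maximum is in fact taken over all $z\in\mathbb R$.

Condition on the past, and let $h(s)$ be the resulting value of $\Omega S_i$ when $\xi_i=s$. The premise of (B) holds with $\alpha=\Omega/2$, $f=\Phi^{-1}(p_i(u^1_{[i-1]},\cdot))$ and $g=\Phi^{-1}(p_i(u^2_{[i-1]},\cdot))$. By (2.3), its conclusion reads

$$\mathbb E\big[\Phi(\Omega S_i)\mid\xi_{[i-1]}\big]\ge\Phi(\Omega S_{i-1}).$$

Now $\Phi(\Omega S_d)$ is the indicator of the event $\{u^1,u^2\in A\}$. Hence this event has probability at least $\Phi(\Omega\Phi^{-1}(p_0))$. Taking nearly optimal $Y$ and nearly exhausting compact subsets, we arrive at the answer to question (i).

**Theorem 1** *Let $\xi$ be standard normal, and let $\varepsilon_*(\Omega)$ be the infimum, over all policies, of the risk under $\Omega\xi$. If $\Omega\ge1$ and $\varepsilon_*(\Omega)\le\bar\Phi(a)$, then $\varepsilon_*(1)\le\bar\Phi(\Omega a)$.*

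For $K=\{(\xi,y):\xi_1\le\Omega a\}$ both inequalities are equalities, so the bound cannot be improved.

## 3 How difficult is it to build a reliable policy?

The above construction is not an algorithm. It requires $\Phi^{-1}(p_i)$ even when $p_i$ is extremely close to 0 or 1. It also maximizes functions of arbitrary shape, whose maxima may be invisible to sampling. We now remove both difficulties.

### 3.1 A sampling procedure

The procedure is specified by a number $m$ of copies, a function $\psi:[0,1]\to\mathbb R$, sample sizes $N$ and $n$, and distributions $\nu_s$ on the hyperplanes $\{w\in\mathbb R^m:\frac\Omega m\sum_jw_j=s\}$. At step $i$, the *score* of a candidate $w$ is

$$\frac1m\sum_{j=1}^m\psi\big(p_i(u^j_{[i-1]},w_j)\big).$$

Having observed $\xi_i$, we proceed as follows.

1. Draw $N$ independent candidates from $\nu_{\xi_i}$.
2. For each candidate $w$ and each $j$, estimate $p_i(u^j_{[i-1]},w_j)$ by the frequency of $A$ among $n$ independent random completions of this history.
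3. Accept the candidate with the largest estimated score, and set $u^j_i:=w_j$.

This is an online splitting which makes $dmNn$ calls. From now on $S_i$ denotes the true score of the accepted candidate, and $S_0:=\psi(p_0)$.

Let $\kappa,\lambda,\mu,\beta\in(0,1)$ be such that $|\psi(p)-\psi(p')|\le\kappa$ whenever $|p-p'|\le\lambda$, and take

$$N:=\left\lceil\frac1\mu\log\frac2\beta\right\rceil,\qquad n:=\left\lceil\frac1{2\lambda^2}\log\frac{4mN}\beta\right\rceil. \tag{3.1}$$

**Lemma 1** *Condition on the past and on $\xi_i$. If a random candidate has score at least $b$ with probability at least $\mu$, then $S_i\ge b-2\kappa$ with probability at least $1-\beta$.*

Indeed, the probability that no candidate has score at least $b$ is at most $(1-\mu)^N\le\beta/2$. By Hoeffding's inequality, the probability that some frequency is in error by more than $\lambda$ is at most $2mNe^{-2n\lambda^2}\le\beta/2$. Outside these two events all scores are estimated within $\kappa$, and the claim follows. ∎

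### 3.2 Normal disturbances

Let $\xi$ and $\zeta$ be standard normal. Suppose that $p_0\ge1-\delta$, where $\delta=\bar\Phi(a)\in(0,1/2)$, and that $\eta\in(0,1)$ satisfies $(1-\eta)\Omega\ge1$. Put

$$\theta:=\frac{\eta\delta}2,\quad L:=\Phi^{-1}(1-\theta),\quad\tau:=\sqrt{\eta/2},\quad\sigma:=\sqrt{1-\tau^2},\quad\omega:=\sigma\Omega,$$

$$\Lambda:=\Omega(1+\Omega L),\quad\kappa:=\frac1{20d\Lambda},\quad R:=\sqrt{2\log\frac4{\kappa\theta}},\quad\varepsilon_0:=\bar\Phi\big((1-\eta)\Omega a\big).$$

Note that $\sigma\ge1-\eta/2$, so $\omega\ge1$. Also $\mathrm{Prob}\{|G|>R\}\le e^{-R^2/2}=\kappa\theta/4$. We will use the standard bounds

$$\sqrt{2/\pi}\le\phi(s)/\bar\Phi(s)\le1+s,\qquad s\ge0. \tag{3.2}$$

By the first of them, $\Phi^{-1}$ is Lipschitz continuous on $[t,1-t]$ with constant $2/t$, for every $t\in(0,1/2)$.

We run the procedure with $m=2$ and the bounded function

$$\psi(p):=\Phi^{-1}\big(\theta+(1-2\theta)p\big)\in[-L,L].$$

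A candidate from $\nu_s$ is $(s/\Omega+z,\ s/\Omega-z)$, with $z$ uniform on $[-2R,2R]$. The sample sizes are given by (3.1) with

$$\lambda:=\frac{\kappa\theta}2,\qquad\mu:=\frac{\kappa\theta\tau}{4R},\qquad\beta:=\frac{\varepsilon_0}{3d}.$$

The analysis divides the variance of each copy into two parts. The large part $\sigma^2$ is handled by (B). The small part $\tau^2$ enters the two copies with opposite signs, so that it cancels in (2.1), and it makes good candidates abundant. The next lemma shows that this coupling costs almost nothing as long as the score is positive.

**Lemma 2** *Let $X_1,X_2$ be arbitrarily dependent random variables with values in $[-L,L]$, and suppose that $b:=\frac12(\mathcal M[X_1]+\mathcal M[X_2])\ge\kappa$. Then*

$$\mathrm{Prob}\{\tfrac12(X_1+X_2)\ge b-\kappa\}\ge\kappa\theta.$$

To see this, put $r:=2(b-\kappa)\ge0$ and $\Gamma(p):=\Phi(r-\Phi^{-1}(p))$. The derivative $\Gamma'(p)=-\exp\{r\Phi^{-1}(p)-r^2/2\}$ is nonincreasing, so $\Gamma$ is concave. Outside the event $E:=\{X_1+X_2\ge r\}$ we have $\Phi(X_2)\le\Gamma(\Phi(X_1))$. By Jensen's inequality,

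$$\Phi(\mathcal M[X_2])\le\mathrm{Prob}(E)+\Gamma\big(\mathbb E\,\Phi(X_1)\big)=\mathrm{Prob}(E)+\Phi\big(r-\mathcal M[X_1]\big).$$

Here $r-\mathcal M[X_1]=\mathcal M[X_2]-2\kappa$. This number is at least $-L$, while $\mathcal M[X_2]\le L$. Therefore $\mathrm{Prob}(E)\ge2\kappa\phi(L)\ge\kappa\theta$, by (3.2). ∎

We can now derive a form of (B) in which the maximum can be found by random search.

**Lemma 3** *Let $f,g:\mathbb R\to[-L,L]$ be Borel functions and $S:=\frac12(\mathcal M[f(G)]+\mathcal M[g(G)])$. There is a Borel function $b:\mathbb R\to[-\infty,L]$ such that*

$$\mathbb E\,\bar\Phi(\omega b(G))\le\bar\Phi(\omega(S-\kappa)), \tag{3.3}$$

*and such that, whenever $b(s)\ge\kappa$ and $z$ is uniform on $[-2R,2R]$,*

$$\mathrm{Prob}\left\{\tfrac12\big[f(s/\Omega+z)+g(s/\Omega-z)\big]\ge b(s)-\kappa\right\}\ge\mu. \tag{3.4}$$

For the proof, let $\tilde f(w):=\mathcal M[f(w+\tau G)]$ for $|w|\le R$, and $\tilde f(w):=-\infty$ otherwise. Define $\tilde g$ in the same way. Both functions are continuous on $[-R,R]$. Hence the maximum in

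$$b(s):=\max\left\{\tfrac12[\tilde f(w)+\tilde g(w')]:\ w+w'=2s/\Omega\right\}$$

is attained, and $b$ is upper semicontinuous. The functions $\tilde f(\sigma\,\cdot)$, $\tilde g(\sigma\,\cdot)$ and $\omega b(\cdot)$ satisfy the premise of (B) with $\alpha=\omega/2$. Thus

$$\mathcal M[\omega b(G)]\ge\frac\omega2\Big(\mathcal M[\tilde f(\sigma G)]+\mathcal M[\tilde g(\sigma G)]\Big).$$

Since $\sigma^2+\tau^2=1$, we have

$$\mathbb E\,\Phi(f(G))-\kappa\theta/4\le\mathbb E\,\Phi(\tilde f(\sigma G))\le\mathbb E\,\Phi(f(G)).$$

These numbers lie in $[\theta/2,1-\theta/2]$, where $\Phi^{-1}$ has Lipschitz constant $4/\theta$. Consequently $\mathcal M[\tilde f(\sigma G)]\ge\mathcal M[f(G)]-\kappa$, and likewise for $g$. We get $\mathcal M[\omega b(G)]\ge\omega(S-\kappa)$, which is (3.3).

Now let $b(s)\ge\kappa$. A maximizing pair lies in $[-R,R]^2$, so it has the form $w=s/\Omega+z_*$, $w'=s/\Omega-z_*$ with $|z_*|\le R$. Let $Z$ be the set of all $z\in\mathbb R$ satisfying the inequality inside the braces in (3.4). Apply Lemma 2 to $X_1=f(w+\tau G)$ and $X_2=g(w'-\tau G)$, for which $\mathcal M[X_1]=\tilde f(w)$ and $\mathcal M[X_2]=\tilde g(w')$. It gives $\mathrm{Prob}\{z_*+\tau G\in Z\}\ge\kappa\theta$, whence

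$$\mathrm{Prob}\{z_*+\tau G\in Z\cap[-2R,2R]\}\ge\tfrac34\kappa\theta.$$

The density of $z_*+\tau G$ is at most $1/(\tau\sqrt{2\pi})$. So $Z\cap[-2R,2R]$ has Lebesgue measure at least $\kappa\theta\tau$, and (3.4) follows. ∎

It remains to accumulate the errors. Consider the nonincreasing function

$$V(s):=\min\{1,2\bar\Phi(\omega s)\},$$

which equals 1 for $s\le0$. By the second bound in (3.2),

$$V(s-t)\le e^{\Lambda t}V(s)\qquad\text{for } s\le L,\ t\ge0. \tag{3.5}$$

Thus an additive error in the score causes only a *relative* error in $V$. This is why rare events need not be simulated.

Condition on the past at step $i$, and apply Lemma 3 to $f=\psi(p_i(u^1_{[i-1]},\cdot))$ and $g=\psi(p_i(u^2_{[i-1]},\cdot))$. Since $\Phi\circ\psi$ is affine, (2.3) gives $S=S_{i-1}$. Conditioning also on $\xi_i$, we have

$$\mathbb E[V(S_i)\mid\text{past},\xi_i]\le V(b(\xi_i)-3\kappa)+\beta.$$

For $b(\xi_i)\ge\kappa$ this follows from (3.4) and Lemma 1. Otherwise the right hand side exceeds 1. Further, (3.3) and the bound $V\le1$ imply $\mathbb E\,V(b(G))\le V(S_{i-1}-\kappa)$. Using (3.5) twice, and $4\kappa\Lambda=1/(5d)$, we obtain

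$$\mathbb E[V(S_i)\mid\text{past}]\le e^{1/(5d)}V(S_{i-1})+\beta. \tag{3.6}$$

To bound the initial value, note that $1-2\delta=2\Phi(a)-1\le\sqrt{2/\pi}\,a$ and $\phi(a)\ge\sqrt{2/\pi}\,\delta$. The number $\theta+(1-2\theta)(1-\delta)=1-\delta-\theta(1-2\delta)$ lies in $[1/2,1-\delta]$, so

$$S_0\ge\psi(1-\delta)\ge a-\frac{\theta(1-2\delta)}{\phi(a)}\ge(1-\eta/2)a.$$

Hence $\omega S_0\ge(1-\eta)\Omega a$, and $V(S_0)\le2\varepsilon_0$. Finally, if a copy ends outside $A$, then $S_d\le\frac12(L-L)=0$ and $V(S_d)=1$. Iterating (3.6), we conclude that

$$\mathrm{Prob}\{u^1\notin A\text{ or }u^2\notin A\}\le e^{1/5}(2\varepsilon_0+d\beta)\le3\varepsilon_0. \tag{3.7}$$

Up to logarithmic factors, $1/\kappa=O(d\Omega^2)$ and $\log(1/\beta)=O(\Omega^2)$. Substituting in (3.1) gives our main result.

**Theorem 2** *Let $\xi$ be standard normal, $\delta=\bar\Phi(a)\in(0,1/2)$, $\eta\in(0,1)$ and $(1-\eta)\Omega\ge1$. For every Borel set $A$ of standard normal measure at least $1-\delta$, the procedure produces an online splitting $\xi=\frac\Omega2(u^1+u^2)$ such that $u^1,u^2\in A$ with probability at least*

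$$1-3\bar\Phi\big((1-\eta)\Omega a\big).$$

*The number of calls is $O(d^4\Omega^{10}\delta^{-3}\eta^{-7/2})$, up to a factor polylogarithmic in $d\Omega/(\delta\eta)$. In particular, if a policy has risk at most $\delta$ under $\Omega\xi$, then the averaged policy (2.2) has risk at most $3\bar\Phi((1-\eta)\Omega a)$ under $\xi$.*

**Remark 1** The premise is easy to test. A policy with risk above $\delta$ passes $\lceil\delta^{-1}\log(1/\gamma)\rceil$ fresh scenarios with probability at most $\gamma$. For example, take $\delta=0.01$, $\eta=0.03$ and $\Omega=3.2$. If a policy passes 2764 amplified scenarios, then, at significance level $10^{-12}$, the averaged policy has risk below $10^{-12}$. These figures are the same for all $T$ and $d$.

### 3.3 Bounded disturbances with unknown distribution

We turn to question (iii). Let $\zeta$ be uniform on $[-1,1]^d$, and suppose that $p_0\ge0.99$, $\Omega\ge4$ and $|\xi_i|\le1$. The disturbance $\xi_i$ may depend on the entire past, including the earlier random draws of the procedure. Put $\rho:=4/\Omega$ and $q:=1+\rho^{-2}\ge2$.

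We use $m=4$ copies. To draw a candidate from $\nu_s$, take independent $U$ uniform on $[-1,1]$ and $W$ uniform on $[0,1]$. Let $\chi:=\mathrm{sign}(\rho s+U)$, and set[^2]

$$w:=\big(\chi W,\ \ \chi(1-W),\ \ \rho s+U-\chi,\ \ -U\big).$$

The entries add up to $\rho s$, as required. Since $\mathbb E\chi=\rho s$, both $w_1$ and $w_2$ have density $\frac12(1+\rho s\,\mathrm{sign}\,t)$ at $t\in[-1,1]$. The entry $w_4$ is uniform on $[-1,1]$. So is $w_3$, because subtracting $\chi$ moves $(0,\rho s+1]$ to $(-1,\rho s]$ and $[\rho s-1,0)$ to $[\rho s,1)$.

[^2]: The last two entries use the subtractive dither of quantization theory, cf. [12].

Take $\psi(p):=-\sqrt{1-p+1/400}$, which has Lipschitz constant 10, and

$$\kappa:=\frac1{120dq},\qquad\lambda:=\frac\kappa{10},\qquad\mu:=\frac\kappa2,\qquad\beta:=\frac{e^{-\Omega^2/20}}{4d}.$$

Define the *penalty* of a candidate as $-4$ times its score, and put $D_i:=-4S_i$. Penalties lie in $[1/5,5]$. We have $D_0\le1/\sqrt5$, and $D_d>1$ if some copy ends outside $A$.

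Condition on the past at step $i$, and let $h_j:=-\psi(p_i(u^j_{[i-1]},\cdot))$. The mean penalty of a candidate from $\nu_s$ is $M+\rho sB$, where

$$M:=\sum_{j=1}^4\mathbb E\,h_j(\zeta_i),\qquad B:=\sum_{j=1}^2\mathbb E\,[h_j(\zeta_i)\,\mathrm{sign}\,\zeta_i].$$

The variables $1$ and $\mathrm{sign}\,\zeta_i$ are orthonormal. By Bessel's inequality, the triangle inequality in the plane and (2.3),

$$\sqrt{M^2+B^2}\le\sum_{j=1}^4\big(\mathbb E\,h_j(\zeta_i)^2\big)^{1/2}=D_{i-1}. \tag{3.8}$$

By Markov's inequality, the penalty exceeds its mean by at most $4\kappa$ with probability at least $4\kappa/(5+4\kappa)\ge\mu$. Lemma 1 then shows that, with conditional probability at least $1-\beta$,

$$D_i\le M+\rho\xi_iB+12\kappa\le(1+60\kappa)(M+\rho\xi_iB). \tag{3.9}$$

Let $E_i$ be the event that (3.9) holds at steps $1,\dots,i$. Then $\mathrm{Prob}(E_d)\ge1-d\beta$.

Suppose first that $\mathbb E[\xi_i\mid\text{past}]=0$ for all $i$. We use the two-point inequality of Bonami [5]: for $q\ge2$ and real $s,t$,

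$$\tfrac12\big(|s+t|^q+|s-t|^q\big)\le\big(s^2+(q-1)t^2\big)^{q/2}.$$

Together with convexity in $\xi_i\in[-1,1]$, the identity $(q-1)\rho^2=1$ and (3.8), it yields

$$\mathbb E\big[(M+\rho\xi_iB)^q\mid\text{past}\big]\le\tfrac12\big[(M+\rho B)^q+(M-\rho B)^q\big]\le D_{i-1}^q.$$

Hence $\mathbb E[D_i^q\mathbb 1_{E_i}]\le e^{1/(2d)}\,\mathbb E[D_{i-1}^q\mathbb 1_{E_{i-1}}]$, and

$$\mathrm{Prob}\{D_d>1\}\le e^{1/2}\,5^{-q/2}+d\beta\le\tfrac34\,5^{-\Omega^2/32}+\tfrac14e^{-\Omega^2/20}\le e^{-\Omega^2/20}.$$

Suppose instead that $\|\xi\|_2\le\Omega/4$, with no assumption on the means. By (3.8) and the Cauchy–Schwarz inequality, $M+\rho\xi_iB\le D_{i-1}\sqrt{1+\rho^2\xi_i^2}$. On $E_d$ we therefore have

$$D_d\le e^{1/(2q)}\,e^{\rho^2\|\xi\|_2^2/2}D_0\le e^{3/4}/\sqrt5<1.$$

We have proved the following.

**Theorem 3** *Let $\Omega\ge4$, and let a policy have risk at most $0.01$ under the uniform distribution on $[-\Omega,\Omega]^d$. Then the averaged policy with four copies has risk at most $e^{-\Omega^2/20}$ under every sequence $\xi_i\in[-1,1]$ which satisfies either of the conditions*

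(a) *$\mathbb E[\xi_i\mid\text{past}]=0$ for all $i$;*

(b) *$\|\xi\|_2\le\Omega/4$ with probability one.*

*The procedure does not depend on the distribution of $\xi$. It makes $O(d^4\Omega^{10})$ calls, up to a factor polylogarithmic in $d\Omega$.*

In case (b) the disturbances may be chosen by an adversary who watches the decisions. The risk is then at most $d\beta$, and can be reduced further at a cost polylogarithmic in $1/\beta$. So a test on random scenarios yields a guarantee of the type sought in robust optimization.

**Remark 2** The order $\Omega^2$ of the exponent in case (a) is the best possible. By the Central Limit Theorem, for large $d$ the constraint $\sum_i\xi_i\le2\Omega\sqrt d$ has risk below $0.01$ under $\Omega\zeta$. Under independent random signs its risk tends to $\bar\Phi(2\Omega)$.

## 4 Some extensions and limitations

### 4.1 Expected cost

The averaged policy keeps the first-stage decision, and hence the objective of (1.1). An upper bound on a convex recourse cost can be included in $K$. The *expected* recourse cost needs more care, since steering changes the distribution of the copies. We deal with this by steering only when necessary.

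Let $\xi$ be standard normal, $\Omega\ge2$ and $p_0\ge1-\delta\ge3/4$. Put $\varepsilon_1:=\bar\Phi(\Omega/3)$. Let the cost $F(\xi,y)\in[0,1]$ be Borel, and convex on $K$. With an independent standard normal vector $\zeta'$, consider the unsteered splitting

$$\bar u^1:=\xi/\Omega+\sqrt{1-\Omega^{-2}}\,\zeta',\qquad\bar u^2:=\xi/\Omega-\sqrt{1-\Omega^{-2}}\,\zeta'.$$

Each of these copies is standard normal. At step $i$ we estimate $p_i(\bar u^j_{[i]})$ for $j=1,2$, and keep the new entries if both estimates are at least $13/16$. Otherwise we *switch*: we discard the new entries and perform steps $i,\dots,d$ of the procedure of section 3.2, with $1/4$ and $1/2$ in the roles of $\delta$ and $\eta$.

With $O(\log(d/\varepsilon_1))$ calls per estimate, all these estimates are accurate within $1/16$, except with probability $\varepsilon_1$. Suppose they are. If there is no switch, both copies end in $A$. If there is a switch at step $i$, then $p_{i-1}\ge3/4$ for both unsteered copies, and $p_i<7/8$ for one of them.

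For each fixed $i$, consider the run which switches at step $i$ regardless of the estimates. Given that both values $p_{i-1}$ are at least $3/4$, the derivation of (3.7) applies to steps $i,\dots,d$. Since $\Phi^{-1}(3/4)>2/3$, this run fails with conditional probability at most $3\varepsilon_1$. An actual run with a switch coincides with one of these $d$ runs. Hence its risk is at most $3d\varepsilon_1+\varepsilon_1$.

Further, $1-p_i(\bar u^j_{[i]})$ is a nonnegative martingale with mean at most $\delta$. By Doob's inequality it ever exceeds $1/8$ with probability at most $8\delta$. So, except with probability $16\delta+\varepsilon_1$, there is no switch and both copies are in $A$. In that case convexity gives $F(\xi,y)\le\frac12\sum_jF(\Omega\bar u^j,Y(\Omega\bar u^j))$. Since $0\le F\le1$, we obtain the answer to question (iv).

**Theorem 4** *Let $\xi$ be standard normal, $\Omega\ge2$, and let $Y$ have risk at most $\delta\le1/4$ under $\Omega\xi$. There is a randomized policy $y$, making a number of calls polynomial in $d$ and $\Omega$, whose risk under $\xi$ is at most $4d\,\bar\Phi(\Omega/3)$. For every Borel function $F$ with values in $[0,1]$ which is convex on $K$, it satisfies*

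$$\mathbb E\,F(\xi,y)\le\mathbb E\,F(\Omega\xi,Y(\Omega\xi))+16\delta+\bar\Phi(\Omega/3).$$

### 4.2 Which assumptions are needed?

**Remark 3** The concentration property alone is not enough in the multi-stage case. For $0<\delta\le0.1$, let $\xi\in\mathbb R^2$ take each of the values $(\pm1,1)$, $(\pm2,-1)$ with probability $(1-2\delta)/4$, and each of the values $(0,\pm1)$ with probability $\delta$. Its mean is zero. A convex set of probability at least $0.9$ contains the first four points, and hence the origin and the whole support. Thus the concentration property holds, with constants independent of $\delta$.

Now impose the constraint $y_1=\xi_2$, where $y_1$ may depend on $\xi_1$ only. The smallest possible risk is $\delta$ at every level of amplification, so amplification certifies nothing more.

**Remark 4** Normality of the true disturbances can be relaxed if their distribution is known. Song [14] proved that, for some absolute constants $k$ and $C$, every scalar zero mean $X$ with $\mathbb E\exp(X^2)\le e$ is distributed as $\frac Ck(G^1+\dots+G^k)$, where the $G^l$ are standard normal and possibly dependent.

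Let the $\xi_i$ be independent variables of this kind. Sampling the summands conditionally on each $\xi_i$ represents $\xi/C$, online, as the average of $k$ standard normal vectors. Apply Theorem 2 to each of them, with the same set $A$, with $\eta=1/2$, and with $\Omega/C\ge2$ in place of $\Omega$. A policy with risk at most $\bar\Phi(a)<1/2$ under normal $\Omega\zeta$ then yields an average of $2k$ copies with risk at most $3k\bar\Phi(\Omega a/(2C))$ under $\xi$.

**Remark 5** Joint convexity cannot be dropped. With the random recourse constraints $\xi_1y_1=1$, $|y_1|\le1$ and normal $\xi_1$, the optimal risk tends to zero as the amplification grows, while the true risk exceeds $1/2$.

**Remark 6** Our results do not produce the initial policy, and finding one may be difficult. Also, the polynomials bounding the number of calls have high degree, and we do not claim that the stated sample sizes are practical. What we have is a reduction. For the disturbances considered here, any method which finds a moderately reliable policy under an amplification $\Omega=O(\sqrt{\log(1/\varepsilon)})$ also provides a policy of risk $\varepsilon$, with an overhead polynomial in $d$ and $\log(1/\varepsilon)$.

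## References

[1] N. Agarwal, N. Brukhim, E. Hazan and Z. Lu, Boosting for control of dynamical systems, arXiv:1906.08720, 2019.

[2] F. Barthe and N. Huet, On Gaussian Brunn–Minkowski inequalities, *Studia Mathematica*, 191 (2009), 283–304. Theorem numbering as in arXiv:0804.0886.

[3] S. Beigi, O. Etesami, M. Mahmoody and A. Najafi, New algorithmic directions in optimal transport and applications for product spaces, arXiv:2509.21502, 2025.

[4] D.P. Bertsekas and S.E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[5] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Annales de l'Institut Fourier*, 20 (1970), 335–402.

[6] C. Borell, Inequalities of the Brunn–Minkowski type for Gaussian measures, *Probability Theory and Related Fields*, 140 (2008), 195–205.

[7] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, Decision scaling for rare chance-constrained programs, arXiv:2603.17344, 2026.

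[8] O. Etesami, S. Mahloujifar and M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, arXiv:1907.05401, 2019.

[9] R. van Handel, The Borell–Ehrhard game, *Probability Theory and Related Fields*, 170 (2018), 555–585.

[10] H.J. Landau and L.A. Shepp, On the supremum of a Gaussian process, *Sankhyā, Series A*, 32 (1970), 369–378.

[11] A. Nemirovski and A. Shapiro, Scenario approximations of chance constraints, in: G. Calafiore and F. Dabbene (editors), *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006, 3–47.

[12] L. Schuchman, Dither signals and their effect on quantization noise, *IEEE Transactions on Communication Technology*, 12 (1964), 162–165.

[13] A. Shapiro and A. Nemirovski, On complexity of stochastic programming problems, in: V. Jeyakumar and A. Rubinov (editors), *Continuous Optimization*, Springer, 2005, 111–146.

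[14] A. Song, Sum of Gaussian vectors and large sets, arXiv:2602.22342, 2026.
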